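# THE DUALITY GAP OF ADVERSARIAL LEARNING VIA MEAN-FIELD DIFFERENTIAL GAMES: SHARP RATES AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field theory of adversarial reinforcement learning describes training as a zero-sum game between two controlled residual networks, and it assumes that this game has a saddle point. This paper determines how nearly that assumption holds. We consider wide ReLU dynamics with bounded weights, a shared observation of dimension $p\ge7$, private random seeds, actions of dimension $k\ge3$, and an arbitrary Lipschitz terminal loss. For terminal time $T$ and $N$ samples, the worst-case duality gap is, up to powers of $T$,

$$e^{-T/\alpha}+\min\Big\{1,\frac{e^{T}}{\sqrt N}\Big\},\qquad \alpha=\frac p2+\frac{k-2}{k+2}.$$

Both terms have matching lower bounds, and no convexity, stability or Isaacs condition is used. The second summand of $\alpha$ is the cost of making one network play a mixed strategy. Moreover, the sampled game has a sharp transition at $T=\frac12\log N$. Shortly before this time it has approximate saddle points, and they generalize. Shortly afterwards its gap is bounded away from zero, unless the underlying one-shot game almost surely has a pure saddle point.

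## 1 INTRODUCTION

Training a network against an adversarial network is a standard route to robust control (Pinto et al., 2017) and to strong play in games (Gidel et al., 2021). Anonymous (n.d.) models this procedure as a mean-field differential game. Two residual networks start from random initial states, each follows its own weights, and they interact through the loss. That work gives necessary conditions for a saddle point, uniqueness for small terminal time, and a generalization bound near a stable solution. It leaves open whether a saddle point exists, even approximately, and whether it survives sampling as the terminal time grows.

In this paper, we answer both questions for ReLU dynamics and terminal losses. The contributions are the following.

(i) A minimax theorem holds for large terminal time. An exact saddle point can be absent at every $T\ge1$. Nevertheless, for every Lipschitz loss the upper and lower values approach one explicit limit at rate $e^{-T/\alpha}$, up to a power of $T$.

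(ii) The exponent $1/\alpha$ is optimal for the duality gap itself. It is strictly smaller than the exponent $2/p$ that the same networks achieve in a one-player problem.

(iii) The worst-case gap of the sampled game is determined jointly in $T$ and $N$. Its minimum over $T$ is $N^{-1/(p+4k/(k+2))}$, up to logarithms.

(iv) For each game, the sampled values are identified on both sides of a window of width $O(\log\log N)$ around $T=\frac12\log N$. Beyond this window, overfitting destroys the existence of approximate equilibria.

The mean-field control formulation of deep learning is due to E et al. (2019), and Cipriani et al. (2023) study a minimax version for robustness. Differential games on probability measures are known to have values when the players react to each other and an Isaacs condition holds (Cardaliaguet and Quincampoix, 2008; Cosso and Pham, 2019). Bayraktar and Zitridis (2026) study long-time behavior for related equations. Network weights are open-loop controls, so these results do not provide a pair of networks in equilibrium. Replacing mixed strategies by functions of private information is a classical idea (Dvoretzky et al., 1951; Aumann et al., 1983). The closest results for networks are those of Arora et al. (2017) and Gidel et al. (2021), who fold a mixture of networks into one larger network.

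We know of no earlier result that gives matching upper and lower rates for the duality gap between two networks of the same capacity. The theorems concern existence and sample size. They make no claim about the convergence of gradient methods.

## 2 PRELIMINARIES

Fix $p\ge7$ and $k\ge3$, and put

$$\mathcal A=[-1,1]^k,\qquad \beta=\frac{k-2}{k+2},\qquad \alpha=\frac p2+\beta .$$

We write $|\cdot|$ for the maximum norm. The positive constants $c,C,T_0,N_0$ depend only on $p,k$ and may change between occurrences.

An observation and a label $(w,y)\in[0,1]^p\times\mathcal Y$ are drawn from a law $\mu$. The seeds $\zeta_z,\zeta_d$ are uniform on $[0,1]^p$, independent of each other and of $(w,y)$. The minimizing player $z$ and the maximizing player $d$ have states in $\mathbb R^n$, with zero-padded initial values

$$x_z(0)=(w,\zeta_z,0),\qquad x_d(0)=(w,\zeta_d,0).$$

Each state follows

$$\dot x=W(t)\,\sigma\big(U(t)x+U_0(t)\big),\qquad \sigma(s)=\max\{s,0\},\qquad 0\le t\le T. \tag{1}$$

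A control $\theta=(W,U,U_0)$ is deterministic and piecewise continuous. The matrices $W,U$ are $n\times n$, and every row of $W$ and of $(U,U_0)$ has $\ell_1$ norm at most one. Thus $T$ is a budget for the accumulated size of the weights. We call the dynamics *wide* if $n\ge e^{4T}$. For $T=O(\log N)$, a width polynomial in $N$ suffices.

The action $a^\theta(w,\zeta)$ consists of coordinates $2p+1,\dots,2p+k$ of $x(T)$, clipped to $[-1,1]$. The objective is

$$J(\theta_z,\theta_d)=\mathbb E\,\Phi\big(a^{\theta_z}(w,\zeta_z),a^{\theta_d}(w,\zeta_d),y\big).$$

This is the game of Anonymous (n.d., equation 8) with zero running cost. We also use $J$ for arbitrary measurable *policies* $[0,1]^{2p}\to\mathcal A$.

Let $\mathcal G$ be the class of games $(\mu,\Phi)$ such that

- $\Phi$ is measurable, $|\Phi|\le1$, and $\Phi$ is 1-Lipschitz in each action;
- $\bar\Phi(a,b,w)=\mathbb E[\Phi(a,b,y)\mid w]$ has a version on $\mathcal A^2\times[0,1]^p$ that is 1-Lipschitz in each of its three arguments.

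The upper value, the lower value and the duality gap are

$$V^+=\inf_{\theta_z}\sup_{\theta_d}J,\qquad V^-=\sup_{\theta_d}\inf_{\theta_z}J,\qquad \Gamma(T)=V^+-V^- .$$

A pair is an *$\varepsilon$-saddle point* if $\sup J(\theta_z,\cdot)-\inf J(\cdot,\theta_d)\le\varepsilon$. The gap is the infimum of the $\varepsilon$ for which such a pair exists.

Averaging over $N$ independent copies of $(w,\zeta_z,\zeta_d,y)$ defines $J_N$, $V_N^\pm$ and $\Gamma_N(T)$. As in Anonymous (n.d.), a sample contains both initial states, so its seeds are fixed. All suprema are measurable because the network policies form a separable set of continuous functions.

Finally, let $v(w)$ be the value in mixed strategies of the continuous game $\bar\Phi(\cdot,\cdot,w)$. The function $v$ is 1-Lipschitz. Define

$$V=\mathbb E\,v(w),\qquad \Lambda^+=\mathbb E\min_a\max_b\Phi(a,b,y),\qquad \Lambda^-=\mathbb E\max_b\min_a\Phi(a,b,y).$$

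## 3 DUALITY GAP OF THE MEAN-FIELD GAME

In this section, we determine how fast $\Gamma(T)$ tends to zero.

### 3.1 ABSENCE OF EXACT SADDLE POINTS

The *pursuit game* has $w=0$ and $\Phi(a,b,y)=-(a_1-b_1)^2/4$. It belongs to $\mathcal G$.

**Proposition 3.1** *In the pursuit game, $\Gamma(T)\ge e^{-T}/24$ for every $T\ge1$ and every width.*

The saddle point hypothesis therefore fails for a quadratic loss, however large $T$ is. Farnia and Ozdaglar (2020) give related nonexistence results for generative adversarial networks. The proof is in Appendix B.

### 3.2 LARGE-TIME MINIMAX THEOREM

**Theorem 3.2** *Let $T\ge T_0$, let the dynamics be wide, and put $\varepsilon_T=T^Ce^{-T/\alpha}$. For every game in $\mathcal G$ there are controls $\theta_z^*,\theta_d^*$ such that*

$$J(\theta_z^*,b)\le V+\varepsilon_T,\qquad J(a,\theta_d^*)\ge V-\varepsilon_T$$

*for all measurable policies $a,b$. In particular, $|V^\pm-V|\le\varepsilon_T$ and $\Gamma(T)\le2\varepsilon_T$.*

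Each player thus has a single network that is nearly optimal against opponents of unlimited capacity.

**Comparison with existing works.** In the limited-capacity theorem of Gidel et al. (2021), the equilibrium networks are larger than the networks against which they are tested. Here they belong to the class that defines the game. Sampling gives an $\varepsilon$-optimal mixed strategy with about $\varepsilon^{-2}$ atoms (Althöfer, 1994; Lipton and Young, 1994). Storing those atoms without further structure would lead, by our construction, to $p/2+1$ in place of $\alpha$.

**Proof sketch.** For each cell of observations, we sample an optimal mixed strategy in strata along a Hilbert curve, a device from numerical integration (He and Owen, 2016). This reduces the number of atoms and makes consecutive atoms close on average. The network stores their dyadic increments at a cost given by their Euclidean norm, and the seed selects an atom. See Appendix B.

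### 3.3 OPTIMALITY OF THE EXPONENT

**Theorem 3.3** *Let $T\ge T_0$ and let the dynamics be wide. There is a game in $\mathcal G$ with*

$$\Gamma(T)\ge c\,T^{-1}e^{-T/\alpha}.$$

**Comparison with existing works.** Jiao et al. (2023) derive lower bounds on function approximation from Rademacher complexity, and we use the same principle. An approximation bound alone does not give a duality gap. If the loss depends on only one player, the gap is zero however poorly that player performs. We need a game in which replying to a known opponent is cheap and committing to a safe policy is expensive.

**Proof sketch.** In each cell, the adversary tests the distribution of the minimizer's action against the rows of a Hadamard matrix. Such matrices are standard hard instances for sparse approximation (Mirrokni et al., 2017). A safe policy must encode a whole distribution in each cell, which an entropy bound rules out. A reply needs only one action in each cell, which the networks can store. See Appendix C.

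### 3.4 CONNECTION WITH THE HJI EQUATION

The mean-field Hamilton-Jacobi-Isaacs (HJI) equations describe the games in which one player responds to the other's control through a nonanticipative map. Both resulting values lie in $[V^-,V^+]$. Indeed, constant maps are nonanticipative, and no map does better than a best reply to the entire opposing control. By Theorem 3.2, both feedback values are within $\varepsilon_T$ of $V$. They therefore describe the game between fixed networks to exponential accuracy.

## 4 DUALITY GAP OF THE SAMPLED GAME

We first record a generalization bound with explicit dependence on $T$.

**Proposition 4.1** *For every game in $\mathcal G$, every width and every $T\ge1$,*

$$\mathbb E\sup_{\theta_z,\theta_d}|J_N-J|\le Ce^T\sqrt{T/N}.$$

An $\varepsilon$-saddle point of $J_N$ is an $(\varepsilon+2\sup|J_N-J|)$-saddle point of $J$, so the bound applies to every training algorithm. The main result follows.

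**Theorem 4.2** *Let $T\ge T_0$ and $N\ge N_0$, let the dynamics be wide, and put*

$$\Delta=e^{-T/\alpha}+\min\{1,e^T/\sqrt N\}.$$

*Then*

$$T^{-C}\Delta\ \le\ \sup_{\mathcal G}\mathbb E\,\Gamma_N(T)\ \le\ T^{C}\Delta .$$

*Up to powers of $\log N$, the infimum of the middle term over $T\ge T_0$ is $N^{-1/(2\alpha+2)}$, and this order is attained at $T=\frac{\alpha}{2\alpha+2}\log N$.*

Here $2\alpha+2=p+4k/(k+2)>p+2$. In the worst case, no choice of terminal time therefore brings the sampled gap down to the rate $N^{-1/(p+2)}$ of Lipschitz regression. The next theorem concerns each game separately.

**Theorem 4.3** *Under the same assumptions, every game in $\mathcal G$ satisfies the following.*

*i) If $T\le\frac12\log N-2\log\log N$, then $\mathbb E|V_N^\pm-V|\le\varepsilon_T+C/\log N$.*

*ii) If $T\ge\frac12\log N+C\log\log N$, then $\mathbb E|V_N^\pm-\Lambda^\pm|\le C/\log N$.*

For $T=\tau\log N$, the gap tends to zero when $0<\tau<\frac12$ and to $\Lambda^+-\Lambda^-$ when $\tau>\frac12$. The second limit is positive exactly when $\Phi(\cdot,\cdot,y)$ lacks a pure saddle point with positive probability. After the transition, a network can recognize a training sample from its own seed and look up what the opponent does on that sample. The opponent's seed is then no longer private.

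**Comparison with existing works.** Theorem 5.1 of Anonymous (n.d.) is local to a stable solution at fixed terminal time. Theorem 4.3 shows that a global statement needs about $e^{2T}$ samples. Generalization bounds for neural ODEs appear in Marion (2023) and Huang et al. (2026). Our Proposition 4.1 adapts the peeling argument of Golowich et al. (2018) to continuous time, and Theorem 4.3 shows that its exponent cannot be lowered. Álvarez-López et al. (2026) steer cells to targets for one-player regression, without a fixed bound on the weights.

**Proof sketch.** Theorem 3.2 and Proposition 4.1 give the upper bounds. For the lower bounds, a network can assign arbitrary actions of size about $e^T/\sqrt N$ to most samples. This produces a gap of that order in the pursuit game. When the size reaches one, both players can reply sample by sample in any game. See Appendix D.

Both phenomena also occur at constant width, although our estimates there do not match exactly.

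**Proposition 4.4** *Suppose only that $n\ge3p+k+2$. Then Theorems 3.2 and 4.3(i) hold with $\varepsilon_T=C\sqrt T\,e^{-2T/(p+10)}$. The conclusion of Theorem 4.3(ii) holds for $T\ge(\frac12+\frac4p)\log(N\log N)+C$.*

## 5 CONCLUSION

This paper determined the worst-case duality gap of a mean-field game between two ReLU residual networks. A longer terminal time lets each network turn its seed into a mixed strategy, at the optimal rate of Theorems 3.2 and 3.3. It also lets the opponent memorize the training samples. Theorem 4.2 gives the balance between these effects, and Theorem 4.3 locates the time at which approximate equilibria disappear. The exact exponents for constant width, for $p\le6$ and for $k\le2$ remain open, as do running costs and the convergence of training.

## REFERENCES

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

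A. Álvarez-López, L. Liverani, and E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript under double-blind review, n.d.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In *ICML*, 2017.

R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal, and B. Weiss. Approximate purification of mixed strategies. *Mathematics of Operations Research*, 8, 1983.

E. Bayraktar and A. Zitridis. Long-time behavior of first-order Hamilton-Jacobi equations in the Wasserstein space. arXiv:2611.01479, 2026.

P. Cardaliaguet and M. Quincampoix. Deterministic differential games under probability knowledge of initial condition. *International Game Theory Review*, 10, 2008.

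C. Cipriani, A. Scagliotti, and T. Wöhrer. A minimax optimal control approach for robust neural ODEs. arXiv:2310.17584, 2023.

A. Cosso and H. Pham. Zero-sum stochastic differential games of generalized McKean-Vlasov type. *Journal de Mathématiques Pures et Appliquées*, 129, 2019.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Research in the Mathematical Sciences*, 6, 2019.

F. Farnia and A. Ozdaglar. Do GANs always have Nash equilibria? In *ICML*, 2020.

G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo, and Y. Bachrach. A limited-capacity minimax theorem for non-convex games or: How I learned to stop worrying about mixed-Nash and love neural nets. In *AISTATS*, 2021.

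N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

Z. He and A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society B*, 78, 2016.

J. Huang, M. Sun, and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

Y. Jiao, Y. Wang, and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Applied and Computational Harmonic Analysis*, 65, 2023.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

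P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. In *NeurIPS*, 2023.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

L. Pinto, J. Davidson, R. Sukthankar, and A. Gupta. Robust adversarial reinforcement learning. In *ICML*, 2017.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

## A APPENDIX

This appendix bounds what one network can compute. The symbols $\epsilon_i$ denote independent uniform signs. Besides symmetrization and the inequalities of Hoeffding and Khintchine, we use four standard facts.

- **Contraction** (Ledoux and Talagrand, 1991, equation 4.20). Let $G$ be convex and nondecreasing, and let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. Over any bounded set of vectors $t$, we have $\mathbb EG(\sup_t\sum_i\epsilon_i\varphi_i(t_i))\le\mathbb EG(\sup_t\sum_i\epsilon_it_i)$.
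- **Vector contraction** (Maurer, 2016). If the $t_i$ are vectors and the real functions $\varphi_i$ are $L$-Lipschitz in the Euclidean norm, then $\mathbb E\sup_t\sum_i\epsilon_i\varphi_i(t_i)\le\sqrt2L\,\mathbb E\sup_t\sum_{i,l}\epsilon_{il}t_{il}$.
- **Sudakov's inequality** (Ledoux and Talagrand, 1991, Theorem 3.18). For $L$ vectors $t$ at mutual Euclidean distance at least $\delta$ and a standard Gaussian vector $g$, we have $\mathbb E\max_t\langle g,t\rangle\ge c\delta\sqrt{\log L}$.
- **Hilbert's curve** (see He and Owen, 2016). There is a surjection $\gamma:[0,1]\to\mathcal A$ with $|\gamma(t)-\gamma(t')|\le C|t-t'|^{1/k}$.

**Lemma A.1** *Let $T\ge1$, with any width.*

*(a) For $u_1,\dots,u_N\in[0,1]^{2p}$, weights $\omega_i\ge0$ and $l\le k$,*

$$\mathbb E\sup_\theta\sum_i\epsilon_i\omega_i\,a^\theta_l(u_i)\le Ce^T\sqrt T\,\|\omega\|_2 .$$

*(b) In the metric $\int_{[0,1]^{2p}}|a-a'|$, the network policies are covered by at most $\exp(CTe^{2T}/\delta^2)$ balls of radius $\delta$ with $\mathcal A$-valued centers.*

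**Proof A.1 (Proof of Lemma A.1)** Let $\mathcal F_t$ consist of the functions $u\mapsto\langle e,x^\theta(t;u)\rangle+e_0$ with $\|e\|_1+|e_0|\le1$. Define the nonnegative variables

$$Z_t=\sup_{g\in\mathcal F_t}\sum_i\epsilon_i\omega_ig(u_i),\qquad Y_t^\pm=\sup_{g\in\mathcal F_t}\pm\sum_i\epsilon_i\omega_i\sigma(g(u_i)).$$

Every preactivation in (1) belongs to $\mathcal F_t$, and $\|e^\top W\|_1\le1$. Integrating (1) gives

$$Z_t\le Z_0+\int_0^t\max\{Y_s^+,Y_s^-\}\,ds .$$

For $q\ge1$, contraction with $G=\sigma^q$ bounds the $L^q$ norm of the integrand by $2^{1/q}\|Z_s\|_{L^q}$. Gronwall's inequality then gives

$$\|Z_T\|_{L^q}\le\exp(2^{1/q}T)\,\|Z_0\|_{L^q}.$$

Khintchine's inequality gives $\|Z_0\|_{L^q}\le(2p+1)\sqrt q\,\|\omega\|_2$. Take $q=T$ and use $2^{1/T}\le1+1/T$. One more contraction accounts for clipping and proves (a).

For (b), suppose that $L$ functions $a_l^\theta$ are pairwise more than $\delta$ apart in $L^2$. By the law of large numbers, the same holds in the empirical norm of some points $u_1,\dots,u_N$. Apply (a) conditionally, with $\omega_i$ the absolute values of independent standard Gaussians. Sudakov's inequality yields $\delta\sqrt{N\log L}\le Ce^T\sqrt{TN}$. A maximal separated set is a cover. Taking the product of the $k$ coordinate covers at radius $\delta/k$ proves (b). ∎

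We build controls from *circuits*. A circuit has layers of gates $\sigma(g)$. Each $g$ is a linear combination of the constant 1, the inputs and gates of earlier layers, with coefficients of $\ell_1$ norm at most one. The output is a linear combination of 1, the inputs and the gates, and the $\ell_1$ norm of its coefficients is the *norm* of the circuit. The *size* is the number of gates and the *depth* is the number of layers.

Norms are homogeneous and subadditive. Applying $\sigma$ to an output adds a gate and a layer and preserves the norm. Clipping is given by $\sigma(g+1)-\sigma(g-1)-1$. We also use

$$\Pi(g,\chi)=\tfrac12\big(|g+\chi|-|g-\chi|\big). \tag{2}$$

This equals $g\chi$ when $\chi=\pm1$ and $|g|\le1$, and it equals zero for all $g$ when $\chi=0$. It adds one layer and four gates. Its norm is at most twice the sum of the two norms.

**Lemma A.2** *Let $G_1,\dots,G_k$ be circuits in $(w,\zeta)$ of norm at most $K\ge1$, depth at most $D$ and total size $S$. If $n\ge2p+3k+S$ and $T\ge\log(2K)+D+2$, then some control has as its action the clipped vector $(G_1,\dots,G_k)$.*

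**Proof A.2 (Proof of Lemma A.2)** Give each gate an unused coordinate. Coordinates not mentioned in a stage are held fixed.

For each layer in turn, run $\dot x_i=\sigma(g)$ on its gate coordinates for unit time. The right side is constant during that stage, so this computes the gates exactly. In one more unit, write $\sigma(\pm G_l/K)$ into new coordinates $x_{l,\pm}$. Run $\dot x_{l,\pm}=\sigma(x_{l,\pm})$ for time $\log(2K)$, which produces $2\sigma(\pm G_l)$. Finally, drive output $l$ by $\frac12\sigma(x_{l,+})-\frac12\sigma(x_{l,-})$ for unit time, and set $W=0$ afterwards. ∎

The next lemma is a standard form of the representation of Kashin (1977).

**Lemma A.3** *For each $B\ge1$ there are $\chi_1,\dots,\chi_{64B}\in\{\pm1\}^B$ such that every $F\in\mathbb R^B$ with $\|F\|_2\le\varrho$ can be written as*

$$F=\frac{4\varrho}{64B}\sum_sc_s\chi_s,\qquad |c_s|\le1 .$$

**Proof A.3 (Proof of Lemma A.3)** Draw $L=64B$ independent sign vectors. For a Euclidean unit vector $e$, Khintchine's inequality gives $\mathbb E|\langle e,\chi_1\rangle|\ge\frac12$. By symmetrization and contraction,

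$$\mathbb E\sup_{\|e\|_2=1}\Big(\mathbb E|\langle e,\chi_1\rangle|-\frac1L\sum_s|\langle e,\chi_s\rangle|\Big)\le\frac2L\,\mathbb E\Big\|\sum_s\epsilon_s\chi_s\Big\|_2\le\frac14 .$$

For some draw, the convex set $\{L^{-1}\sum_sc_s\chi_s:|c_s|\le1\}$ therefore has support function at least $\frac14$ on the unit sphere. It contains the ball of radius $\frac14$. ∎

A grid with *pitch* $h$, offset $o\in\mathbb R^p$ and margin $\eta\in[h,\frac12]$ has cells $o+h(j+[0,1)^p)$ and *cores* $o+h(j+[0,1-\eta]^p)$, for $j\in\mathbb Z^p$. A *table* assigns a value to each cell. Put $\ell_h=2+\log(1/h)$.

**Lemma A.4** *For every table $F$ with values in $[-1,1]$, some circuit $[0,1]^p\to[-1,1]$ equals $F(j)$ on the part of core $j$ in the cube, for all $j$. It has norm at most $h^{-p/2}\ell_h^C$, size at most $h^{-p}\ell_h^C$ and depth at most $C\log\ell_h$.*

**Proof A.4 (Proof of Lemma A.4)** We first construct indicators of residue classes of $j$, for any modulus. For axis $l$ and residue $q_l$, take the continuous piecewise linear function $g_l$ that is one on the core intervals with $j_l\equiv q_l$, zero on the other core intervals, and linear in the gaps. It has $O(1/h)$ knots in $[0,1]$ and slopes of size at most $h^{-2}$. Hence

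$$I_q(u)=\sigma\Big(\sum_lg_l(u_l)-p+1\Big)$$

has norm $O(h^{-3})$, size $O(1/h)$ and depth two. On the cores it is the indicator of $j\equiv q$. For $h>1/8$, these indicators with modulus 10 represent any table with bounded norm, size and depth.

Now let $h\le1/8$. We reduce to shifted coarser grids, a device also used by Yarotsky (2018). Put $m=\lfloor h^{-1/(3p)}\rfloor$, $B=m^p$ and $h_1=2mh$. Then $h^{1-1/(3p)}\le h_1\le\frac12$. Write

$$j=2mj'+me+r,\qquad j'\in\mathbb Z^p,\quad e\in\{0,1\}^p,\quad r\in\{0,\dots,m-1\}^p .$$

For fixed $e$, the cells with a given $j'$ lie in core $j'$ of the grid with pitch $h_1$, offset $o+hme$ and margin $\frac12$. Lemma A.3 gives

$$F(2mj'+me+r)=\frac{4\sqrt B}{64B}\sum_sc_{e,s}(j')\chi_s(r),\qquad |c_{e,s}(j')|\le1 .$$

Let $g_{e,s}$ be a circuit for the table $c_{e,s}$ on that coarser grid, and set $X_{e,s}=\sum_r\chi_s(r)I_{me+r}$, with modulus $2m$. By (2), the circuit

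$$\frac{4\sqrt B}{64B}\sum_{e,s}\Pi(g_{e,s},X_{e,s})$$

equals $F$ on every core, since the terms with the wrong $e$ vanish there.

Uniformly in the table, offset and margin, the norm, size and depth thus satisfy

$$K(h)\le C\sqrt B\,\big(K(h_1)+Bh^{-3}\big),\qquad S(h)\le CB\big(S(h_1)+B/h\big),\qquad D(h)\le\max\{D(h_1),2\}+1 .$$

Since $B\le h^{-1/3}$ and $p\ge7$,

$$h^{p/2}K(h)\le C\big(h_1^{p/2}K(h_1)+1\big),\qquad h^pS(h)\le C\big(h_1^pS(h_1)+1\big).$$

Each step multiplies $\log(1/h)$ by at most $1-1/(3p)$, so there are $O(\log\ell_h)$ steps. Iterating and clipping the final output proves the lemma. ∎

From now on the margin is $\eta=h$. If $1/h$ is an integer, a uniform point of the cube misses the cores with probability at most $ph$. For any other law, averaging over offsets gives an offset with the same property.

## B APPENDIX

**Proof B.1 (Proof of Proposition 3.1)** Every constant action is reachable in unit time. Against any action $b$, the two constants $a_1=\pm1$ have average loss $-(1+b_1^2)/4$. Thus

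$$V^-\le-\tfrac14,\qquad V_N^-\le-\tfrac14 . \tag{3}$$

Fix a minimizing control. Let $g(\zeta)$ be its first action coordinate and put $\delta=1-\operatorname{Var}g$. The constant reply $b_1=\mathbb Eg$ gives loss $(-1+\delta)/4$. It remains to show that $\delta\ge e^{-T}/6$, and we may assume $\delta\le\frac12$.

The field in (1) is 1-Lipschitz, so $\sum_i|\partial_ig|\le e^T$ almost everywhere. The function $G(t)=t-t^3/3$ satisfies $|G(t)-G(t')|\ge|t-t'|^3/6$ on $[-1,1]$. Let $g'$ be an independent copy of $g$. Replacing the seed coordinates one at a time gives

$$\tfrac16\mathbb E|g-g'|^3\le\mathbb E|G(g)-G(g')|\le\sum_i\mathbb E|\partial_iG(g)|\le e^T\,\mathbb E(1-g^2)\le e^T\delta .$$

By Jensen's inequality, $\mathbb E|g-g'|^3\ge(2-2\delta)^{3/2}\ge1$. ∎

**Proof B.2 (Proof of Theorem 3.2)** We construct $\theta_z^*$. The other player is symmetric. Let $1/h$ be a large power of two, and let $P$ be the smallest power of two with $P^{-1/2-1/k}\le h$. Then

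$$P\le h^{-2},\qquad P^{1/2-1/k}\le Ch^{-\beta}. \tag{4}$$

Choose a grid of pitch $h$ whose cores contain $w$ with probability at least $1-ph$. In each cell $j$ that meets the cube, choose a point $w_j$ of the cube.

*Step 1: ordered atoms.* Fix $j$. Round an optimal minimizing strategy for $\bar\Phi(\cdot,\cdot,w_j)$ to a finite $h$-net of $\mathcal A$. Lift the result through $\gamma$ to a law on $[0,1]$ with quantile function $Q$, and set $Q(0)=0$.

For $0\le i<P$, let $t_i$ be the value of $Q$ at an independent uniform point of $(i/P,(i+1)/P)$. The $t_i$ are nondecreasing, and they lie in intervals whose lengths $\delta_i$ sum to at most one. For fixed $b$, the sum $P^{-1}\sum_i\bar\Phi(\gamma(t_i),b,w_j)$ has mean at most $v(w_j)+h$. The squared ranges of its terms add up to at most

$$CP^{-2}\sum_i\delta_i^{2/k}\le CP^{-1-2/k}\le Ch^2 .$$

Hoeffding's inequality and a union bound over an $h$-net of actions $b$ give points $t_{j,0}\le\dots\le t_{j,P-1}$ with

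$$\max_b\frac1P\sum_i\bar\Phi(\gamma(t_{j,i}),b,w_j)\le v(w_j)+Ch\sqrt{\ell_h}. \tag{5}$$

Divide the $h^{-p}$ seed cells, with offset zero, into $P$ groups of equal size. Let $i(\zeta)$ be the group of $\zeta$ and let $j(w)$ be the cell of $w$. Define the policy

$$\tilde a(w,\zeta)=\gamma(t_{j(w),i(\zeta)}).$$

The index $i(\zeta_z)$ is uniform and independent of $(w,y,\zeta_d)$. Conditioning on $(w,\zeta_d)$ and using (5) and Lipschitz continuity in $w$, we obtain for every measurable policy $b$

$$J(\tilde a,b)\le V+Ch\sqrt{\ell_h}. \tag{6}$$

*Step 2: dyadic increments.* Fix a coordinate $\gamma_l$ of $\gamma$. For $0\le m\le\log_2P$, divide $\{0,\dots,P-1\}$ into $2^m$ consecutive blocks of equal length. Let $\pi_m(i)$ be the first index in the block of $i$. Set $F_{j,0}=\gamma_l(t_{j,0})$ and, for $m\ge1$,

$$F_{j,m}(i)=\gamma_l(t_{j,\pi_m(i)})-\gamma_l(t_{j,\pi_{m-1}(i)}).$$

Then $\gamma_l(t_{j,i})=\sum_mF_{j,m}(i)$. The function $F_{j,m}$ is constant on blocks, so we regard it as a vector in $\mathbb R^{2^m}$. For $m\ge1$, its nonzero entries are increments of $\gamma_l$ over intervals with disjoint interiors. The Hölder continuity of $\gamma$ and concavity give

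$$\|F_{j,m}\|_2\le\varrho_m:=C2^{m(1/2-1/k)} .$$

This also holds for $m=0$.

*Step 3: the circuit.* By Lemma A.3,

$$\tilde a_l(w,\zeta)=\sum_m\frac{4\varrho_m}{64\cdot2^m}\sum_{s=1}^{64\cdot2^m}c_{m,s}(j(w))\,\chi_{m,s}(i(\zeta)),$$

where $|c_{m,s}|\le1$ and the sign functions $\chi_{m,s}$ do not depend on $j$. Each factor is a table of pitch $h$, in $w$ or in $\zeta$. Implement the factors by Lemma A.4 and the products by (2). The resulting circuit equals $\tilde a_l$ whenever $w$ and $\zeta$ lie in cores.

By (4), its norm is at most

$$C\sum_m\varrho_m\,h^{-p/2}\ell_h^C\le h^{-\alpha}\ell_h^{C}.$$

Its size is at most $h^{-p-2}\ell_h^C$, and its depth is at most $C\log\ell_h$.

Choose the smallest dyadic $h$ with $\alpha\log(1/h)+C\log\ell_h\le T$. Then $e^{-T/\alpha}\le h\le T^Ce^{-T/\alpha}$. Since $(p+2)/\alpha<3$, the width is sufficient for Lemma A.2. The resulting action differs from $\tilde a$ with probability at most $2ph$. This adds at most $4ph$ to (6) and proves the theorem. ∎

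## C APPENDIX

**Proof C.1 (Proof of Theorem 3.3)** For a power of two $R$, put

$$r=(2R)^{-1/k},\qquad 1/h=\lfloor\sqrt R/r\rfloor,\qquad M=h^{-p},\qquad \ell=\log(8MR).$$

Take the smallest $R$ with $MRr^2\ge C_0Te^{2T}$, where $C_0$ is a large constant fixed in Step 1. Since $Rr^2\asymp h^{-2\beta}$, we have

$$h^{-2\alpha}\asymp Te^{2T},\qquad \ell\asymp T. \tag{7}$$

Let $y=w$ be uniform on the cube, which we divide into $M$ cells of side $h$. On a cell with center $w_j$, put $\psi(w)=1-2|w-w_j|/h$. This function vanishes on cell boundaries and has cell average $\bar\psi=1/(p+1)$.

Choose $2R$ grid points $c_1^\pm,\dots,c_R^\pm\in\mathcal A$ at mutual distance at least $2r$. Define $\phi:\mathcal A\to\mathbb R^R$ by

$$\phi_i(a)=\sigma(1-|a-c_i^+|/r)-\sigma(1-|a-c_i^-|/r).$$

At most one of these $2R$ tents is nonzero at any point. Hence

$$\phi(c_i^\pm)=\pm e_i,\qquad\|\phi(a)\|_1\le1,\qquad\|\phi(a)-\phi(a')\|_1\le2|a-a'|/r, \tag{8}$$

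where $e_i$ is the $i$-th basis vector. Let $H$ be an $R\times R$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=RI$. For a policy $a$, let $m_j(a)\in\mathbb R^R$ be the mean of $\phi(a(w,\zeta))$ given that $w$ lies in cell $j$.

*Step 1: targets that no network matches.* We claim that there are $\xi_1,\dots,\xi_M\in\{\pm1\}^R$ such that

$$\max_j|H\xi_j|\le\sqrt{2R\ell},\qquad \frac1M\sum_j\Big\|m_j(a^\theta)-\frac{\bar\psi\,\xi_j}{R}\Big\|_1\ge\frac{\bar\psi}8\quad\text{for all }\theta. \tag{9}$$

Draw all signs independently. By Hoeffding's inequality, the first condition fails with probability at most $2MRe^{-\ell}=\frac14$.

For a fixed policy $a$, consider the entries of the $\xi_j$ whose sign differs from that of the corresponding entry of $m_j(a)$, counting zero as positive. Each contributes at least $\bar\psi/(MR)$ to the average in (9). Except with probability $e^{-MR/8}$, at least a quarter of the $MR$ entries are of this kind, and the average is then at least $\bar\psi/4$.

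Apply this to the centers of the cover in Lemma A.1(b), with radius $r\bar\psi/16$. If $C_0$ is large, there are at most $e^{MR/16}$ centers. By (8), passing from a center to a policy in its ball changes the average by at most $\bar\psi/8$. The total failure probability is at most $\frac14+e^{-MR/16}<1$, which proves the claim.

*Step 2: the game.* On cell $j$, put $\tau(w)=\psi(w)\xi_j/R$. Define

$$\Phi(a,b,w)=\kappa\,\phi(b)^\top H\big(\phi(a)-\tau(w)\big),\qquad\kappa=\frac r{4\sqrt\ell}.$$

We have $\|\tau(w)\|_1\le1$. By (8), $|\Phi|\le2\kappa\le1$, and the Lipschitz constant in each action is at most $4\kappa/r\le1$. The function $\tau$ is continuous. By (9), the Lipschitz constant of $\Phi$ in $w$ is at most $\kappa(2/h)\sqrt{2\ell/R}\le1$. The game therefore belongs to $\mathcal G$.

*Step 3: tables available to both players.* Refine the grid to pitch $h'=h/\lceil h^{-\beta/p}\rceil$. Then $(h')^{-p/2}\asymp h^{-\alpha+\beta/2}$, which by (7) is smaller than $e^T$ by an exponential factor in $T$. For large $T$, Lemmas A.2 and A.4 thus let either player realize any $\mathcal A$-valued table on the refined grid, outside a set of probability at most $ph'$.

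*Step 4: the upper value.* Fix $\theta_z$ and put $E_j=m_j(a^{\theta_z})-\bar\psi\xi_j/R$. By playing a suitable $c_i^\pm$ throughout cell $j$, the maximizer obtains conditional payoff

$$\kappa|HE_j|\ge\kappa\|HE_j\|_2/\sqrt R=\kappa\|E_j\|_2\ge\kappa\|E_j\|_1/\sqrt R .$$

This reply is a table. Step 3 and (9) give

$$V^+\ge\frac{\kappa\bar\psi}{8\sqrt R}-2ph' .$$

*Step 5: the lower value.* Fix $\theta_d$. Let $w'$ be the center of a refined cell. Since $\|\tau(w')\|_1\le1$, some law on the points $c_i^\pm$ satisfies $\mathbb E\phi(a)=\tau(w')$. Under this law, $\mathbb E\Phi(a,b,w')=0$ for every $b$.

Draw one action for each refined cell from its law. By Lipschitz continuity in $w$, the resulting random table has expected loss at most $h'$ against $\theta_d$. Some realization does at least as well, and Step 3 gives

$$V^-\le(1+2p)h' .$$

Finally, $\kappa/\sqrt R\asymp h/\sqrt T$, whereas $h'\le h^{1+\beta/p}$. For large $T$ it follows from (7) that

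$$\Gamma(T)\ge ch/\sqrt T\ge cT^{-1}e^{-T/\alpha}. \qquad ∎$$

## D APPENDIX

**Proof D.1 (Proof of Proposition 4.1)** The loss is $\sqrt2$-Lipschitz in the Euclidean norm of $(a,b)$. Symmetrization, vector contraction and Lemma A.1(a) for each of the $2k$ coordinates give

$$\mathbb E\sup\pm(J_N-J)\le Ce^T\sqrt{T/N}.$$

Write $X=J_N-J$, and let $X_0$ be its value at a fixed pair of controls. Then

$$\sup|X|\le|X_0|+\sup(X-X_0)+\sup(X_0-X).$$

Since $\mathbb EX_0=0$ and $\mathbb E|X_0|\le N^{-1/2}$, the claim follows. ∎

**Proof D.2 (Proof of Theorem 4.3)** Part (i) follows from $|V_N^\pm-V^\pm|\le\sup|J_N-J|$, Theorem 3.2 and Proposition 4.1.

For (ii), use the seed grid with $1/h=\lceil(N\log N)^{1/p}\rceil$. Call a sample *good* if, for each player, its seed lies in a core and no other seed of that player lies in the same cell. The fraction $\rho$ of samples that are not good satisfies

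$$\mathbb E\rho\le2(ph+Nh^p)\le C/\log N .$$

By Lemma A.4, any assignment of actions to the good samples is realized by $[-1,1]$-valued circuits with

$$\text{norm}\le\sqrt N(\log N)^C,\qquad\text{size}\le N(\log N)^C,\qquad\text{depth}\le C\log\log N. \tag{10}$$

Under the hypothesis of (ii), Lemma A.2 makes every such assignment available to either player.

Let $\Lambda_N^+=N^{-1}\sum_i\min_a\max_b\Phi(a,b,y_i)$. The minimizer can play a minimax action on each good sample, so $V_N^+\le\Lambda_N^++2\rho$. Against any minimizing control, the maximizer can play a best reply on each good sample, so $V_N^+\ge\Lambda_N^+-2\rho$. Also $\mathbb E|\Lambda_N^+-\Lambda^+|\le N^{-1/2}$. The lower value is treated symmetrically. ∎

**Proof D.3 (Proof of Theorem 4.2)** We have $\Gamma_N\le2$ and

$$\mathbb E|\Gamma_N(T)-\Gamma(T)|\le Ce^T\sqrt{T/N}. \tag{11}$$

Theorem 3.2 then gives the upper bound.

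For the lower bound, first suppose that $e^T/\sqrt N\le T^{-2}e^{-T/\alpha}$. Then $\Delta\le2e^{-T/\alpha}$, and for large $T$ the claim follows from (11) and Theorem 3.3.

Otherwise, for large $T$ we have $N\le e^{3T}$ and $\Delta\le2T^2\min\{1,e^T/\sqrt N\}$. Put

$$\lambda=\min\{1,T^{-C_1}e^T/\sqrt N\}.$$

If $C_1$ is large, Lemma A.2 realizes $\lambda$ times any of the circuits in (10).

Consider the pursuit game and fix a minimizing control. The maximizer can play $b_1=\lambda a_1$ on the good samples while keeping $|b_1|\le\lambda$ on the others. Therefore

$$4V_N^+\ge-(1-\rho)(1-\lambda)^2-\rho(1+\lambda)^2\ge-1+\lambda(1-4\rho).$$

For $N\ge N_0$ we have $\mathbb E\rho\le\frac18$. Together with (3), this gives $\mathbb E\Gamma_N\ge\lambda/8\ge T^{-C}\Delta$.

It remains to optimize over $T$. The two terms of $\Delta$ are monotone in opposite directions, and both equal $N^{-1/(2\alpha+2)}$ at $T=\frac\alpha{2\alpha+2}\log N$. For $T\le\log N$, the factors $T^{\pm C}$ are controlled by powers of $\log N$. For $T>\log N$, Theorem 4.3(ii) bounds the expected gap of the pursuit game away from zero, because there $\Lambda^+=0$ and $\Lambda^-=-\frac14$. ∎

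**Proof D.4 (Proof of Proposition 4.4)** We use two operations that need no gate coordinates. First, a depth-one circuit of norm at most one with nonnegative inputs can be added to another coordinate in unit time, by running its terms one after another. Second, a nonnegative coordinate can be multiplied by $K\ge1$ in time $\log K$.

Consider an $\mathcal A$-valued table on $q\le p+2$ input axes, with pitch and margin $h$, where $1/h$ is an integer. Number the cells on each axis by $0,\dots,m-1$, with $m=1/h+1$. The continuous staircase equal to $j_l/m$ on the cores of axis $l$ is a depth-one circuit of norm $O(h^{-2})$. We can therefore write $s=j/m$ into $q$ spare coordinates in time $2\log(1/h)+C$.

By the discrete Fourier transform and Parseval's identity, each coordinate of the table, increased by one, has the form

$$\sum_{\omega\in\{0,\dots,m-1\}^q}A_\omega\cos(2\pi\,\omega\cdot s+\varphi_\omega),\qquad\sum_\omega|A_\omega|\le2m^{q/2}.$$

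Each cosine is a function of $t=\omega\cdot s/(qm)\in[0,1]$ whose first and second derivatives are $O(m^2)$. Its piecewise linear interpolant at the finitely many possible values of $t$ is a depth-one circuit of norm $O(m^2)$. Write the normalized sum into the output coordinate, multiply by the normalizing constant, and subtract one. This realizes the table on all cores, with width $2p+k+q$, in total time

$$(q/2+4)\log(1/h)+C .$$

In Step 1 of Proof B.2 we may take $P=h^{-2}$ and let $i(\zeta)$ be the cell of the first two seed coordinates. Then (6) still holds, and $\tilde a$ is a table on $q=p+2$ axes. Taking $h\asymp e^{-2T/(p+10)}$ gives the stated $\varepsilon_T$. Proposition 4.1 holds at every width, so Theorem 4.3(i) follows. Finally, the table in Proof D.2 has $q=p$ axes and is realized in time $(\frac12+\frac4p)\log(N\log N)+C$. The rest of that proof is unchanged. ∎
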